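\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Et}{\tilde{\mathbf{E}}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{A sharp geometric condition for a multigrid algorithm for the
acoustic single layer equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gemmrich, Gopalakrishnan and Nigam proved that a multigrid V-cycle for the
acoustic single layer equation on a polygon contracts uniformly in the number
of levels. We determine how far this extends to parametrized Jordan curves.
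For a fixed non-resonant wave number and under mild power-type bounds on the
parametrization, the cycle is a uniform contraction in the energy norm for some
coarse mesh if and only if the parametrization is quasisymmetric. The Koch
snowflake is included, and curves with a cusp are excluded. On a uniformly
meshed rhombus with acute angle $\theta$ and a fine enough coarse mesh, the
contraction number lies between $1-C\theta$ and $1-c\theta$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The field scattered by a sound-soft obstacle in the plane can be computed from
an integral equation of the first kind on its boundary. This formulation is
attractive because it asks very little of the geometry. It remains meaningful
for thin bodies, for cusps and even for fractals. Its Galerkin matrices are
dense and ill conditioned, however, and one would like to know whether fast
iterative solvers are as tolerant of the geometry as the equation itself.

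Bramble, Leyk and Pasciak \cite{BLP} designed a multigrid scheme for positive
definite operators of order minus one, in which smoothing is done in a discrete
$H^{-1}$ inner product. Gemmrich, Gopalakrishnan and Nigam \cite{GGN} applied it
to the acoustic equation on a polygon. They showed that the contraction number
is bounded away from one, independently of the number of levels, once the
coarse mesh is fine enough. They also tested the effect of the shape of the
obstacle numerically. The smoother is just a second difference along the curve,
so the algorithm can be run on a general parametrized Jordan curve.

Related work falls into three groups. Optimal preconditioners for the single
layer operator are known on polygonal and polyhedral boundaries, including
locally refined meshes \cite{FS,FHPS,SvV}. Well-posedness of the acoustic
equation on general compact sets, and convergence of Galerkin methods on
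fractals, were established in \cite{CCCGHM}; see \cite{CCHRS} for more general
measures. In function theory, the homeomorphisms of the circle that preserve
$H^{1/2}$ are known to be the quasisymmetric ones \cite{NS}, and equivalences of
Dirichlet norms characterize quasicircles \cite{ScSt} and chord-arc curves
\cite{WZ}. We know of no earlier uniform multigrid result for this equation on
a fractal Jordan curve, and of no necessary condition on the curve.

The aim of this paper is to find the geometric limit of the theorem in
\cite{GGN}. Let $\T=\R/\mathbb{Z}$, with distance $|s-t|$, and let
$\gamma:\T\to\R^2$ be continuous and injective. We scale $\Gamma=\gamma(\T)$ so
that $\diam\Gamma<1$. Throughout we assume that $\gamma$ is \emph{tame}, meaning
that for some $a\in(0,1]$ and $C$, and all $s,t\in\T$, $x\in\R^2$ and $0<r\le1$,
\begin{align}
|\gamma(s)-\gamma(t)|&\le C|s-t|^a,\label{A1}\\
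\mathrm{meas}\{t:|\gamma(t)-x|\le r\}&\le Cr^a,\label{A2}\\
\mathrm{area}\{y:\dist(y,\Gamma)\le r\}&\le Cr^a.\label{A3}
\end{align}
For example, a piecewise smooth curve traversed at constant speed is tame, with
or without cusps. The map $\gamma$ is \emph{quasisymmetric} if there is an $L$
such that
\begin{equation}\label{QS}
|t-s|\le|t'-s|\quad\Longrightarrow\quad
|\gamma(t)-\gamma(s)|\le L\,|\gamma(t')-\gamma(s)|.
\end{equation}
We show that, for a fixed non-resonant wave number, \eqref{QS} is necessary and
sufficient for uniform contraction in the energy norm
(Theorem~\ref{thm:main}). We also prove explicit lower bounds at corners and
cusps, and show that the one for corners is attained
(Theorem~\ref{thm:corner}).

Necessity is the main point. It is not just a matter of comparing the energy
norm with a fixed Sobolev norm, because the algorithm rescales its smoother on
each level by an eigenvalue $\lambda_k$. These numbers might conceivably adapt
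to a bad curve. We prove that they cannot: uniform contraction forces
$\lambda_k$ to be of the order of the inverse mesh size. Our bounds are not
explicit in the wave number.

We now set up the equation. Let $\kappa>0$, and assume that $\kappa^2$ is not a
Dirichlet eigenvalue of $-\Delta$ in the interior of $\Gamma$. A density
$\sigma\in L^\infty(\T)$ represents the measure $\gamma_*\sigma$ on $\Gamma$, the
image of $\sigma\,dt$. With $\Phi(x)=\frac i4H_0^{(1)}(\kappa|x|)$, the single
layer forms of the Helmholtz and Laplace equations are
\begin{align*}
\VV(\sigma,\phi)&=\int_\T\!\int_\T\Phi(\gamma(s)-\gamma(t))\,
\sigma(t)\overline{\phi(s)}\,dt\,ds,\\
\Lambda(\sigma,\phi)&=-\frac1{2\pi}\int_\T\!\int_\T\log|\gamma(s)-\gamma(t)|\,
\sigma(t)\overline{\phi(s)}\,dt\,ds.
\end{align*}
The integrals converge by \eqref{A2}. Given a functional $f$, one seeks $\sigma$
with $\VV(\sigma,\phi)=f(\phi)$ for all $\phi$. The form $\Lambda$ is positive
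definite, and we denote its norm and the induced operator norm by
$\|\cdot\|_\Lambda$. Classical potential theory \cite[Ch.~I]{La} gives
\begin{align}
\|\sigma\|_\Lambda&\sim\|\gamma_*\sigma\|_{H^{-1}(\R^2)},\label{F1}\\
|(\sigma,u\circ\gamma)|&\le\|\sigma\|_\Lambda\|\nabla u\|_{L^2(\R^2)}
\qquad\text{if }\textstyle\int_\T\sigma=0.\label{F2}
\end{align}
Here $(\cdot,\cdot)$ is the $L^2(\T)$ inner product, $u$ is Lipschitz with
compact support, and $\sim$ denotes a two-sided bound. The constants in
\eqref{F1} are absolute if $\diam\Gamma\le1/2$.

We use the following facts about quasiconformal maps, of either orientation;
see \cite{Ah,AIM} and \cite[Thm.~10.19]{He}. Condition \eqref{QS} holds if and
only if $\gamma(t)=F(e^{2\pi it})$ for a quasiconformal homeomorphism $F$ of the
plane. The resulting curves are the \emph{quasicircles}. Both $F$ and $F^{-1}$
are locally H\"older continuous, and the Jacobian of $F$ is locally in
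$L^{1+\epsilon}$ for some $\epsilon>0$. Hence every quasisymmetric $\gamma$ is
tame. Composition with $F$ or $F^{-1}$ preserves the compactly supported $H^1$
functions, and
\begin{equation}\label{qc}
\int\nabla u\cdot\nabla\psi=\int\mathsf a\,\nabla(u\circ F)\cdot\nabla(\psi\circ F)
\end{equation}
for a real symmetric, bounded, uniformly elliptic matrix function $\mathsf a$.

In Section~\ref{sec:alg} we describe the algorithm. Section~\ref{sec:conv}
proves necessity and then sufficiency, and ends with the main theorem.
Section~\ref{sec:ex} contains examples and the bounds for corners and cusps.

\section{A multigrid algorithm on Jordan curves}\label{sec:alg}

Let $N_1\ge4$. On level $k$ we divide $\T$, starting at $0$, into
$N_k=2^{k-1}N_1$ half-open elements of length $h_k=1/N_k$. Let $\M_k$ be the
space of piecewise constants on this mesh, $\varPi_k$ the $L^2$ projection onto
it, and $\M=\bigcup_k\M_k$. The smoothers are given by inner products $s_k$ on
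$\M_k$, which are specified in Subsection~\ref{ssec:smooth}.

\begin{algorithm}[\cite{BLP,GGN}]\label{alg}
Given an iterate $\sigma\in\M_J$, for $k=J,J-1,\dots,1$ replace $\sigma$ by
$\sigma+v_k$, where $v_k\in\M_k$ satisfies, for all $\phi\in\M_k$,
\begin{align*}
s_k(v_k,\phi)&=f(\phi)-\VV(\sigma,\phi)&&\text{if }k\ge2,\\
\VV(v_1,\phi)&=f(\phi)-\VV(\sigma,\phi)&&\text{if }k=1.
\end{align*}
\end{algorithm}

The error reduction operator on $\M_J$ is
\[
\E_J=(I-T_1)(I-T_2)\cdots(I-T_J),
\]
where $T_k\sigma\in\M_k$ is defined by $s_k(T_k\sigma,\phi)=\VV(\sigma,\phi)$ for
$k\ge2$, and $T_1$ is the Galerkin projection onto $\M_1$. Any statement about
$\E_J$ includes the existence of $T_1$. Replacing $\VV$ by $\Lambda$ gives the
operators $\tilde T_k$ and $\Et_J$ of the definite problem.

\subsection{Discrete inner products}

Let $\|\sigma\|_s^2=\sum_n\langle n\rangle^{2s}|\hat\sigma(n)|^2$, with
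$\langle n\rangle^2=1+4\pi^2n^2$, be the Sobolev norms on $\T$. We have the
standard estimates
\begin{equation}\label{inv}
\|v\|_{-s}\le Ch_k^{s-s'}\|v\|_{-s'},\qquad
\|g-\varPi_kg\|_{-1}\le h_k\|g\|_0,
\end{equation}
for $v\in\M_k$, $0\le s\le s'\le1$ and $g\in L^2(\T)$. If $g_\tau$ is the mean of
$g$ over an element $\tau$ of level $k$, and $\tau+$ is the next element, we put
\[
q_k(g)=\sum_\tau|g_{\tau+}-g_\tau|^2 .
\]
The periodic three-point difference operator $A_k$ for $-u''+u$ satisfies
$(A_kv,v)=\|v\|_0^2+h_k^{-1}q_k(v)$ on $\M_k$. The computable inner product is
$[v,\phi]_k=(A_k^{-1}v,\phi)$. By \cite[Lemma~1]{GGN},
$[v,v]_k\sim\|v\|_{-1}^2$ on $\M_k$, with absolute constants for our meshes.
In particular,
\begin{equation}\label{dual}
|(g,\phi)|^2\le C\big(\|g\|_0^2+h_k^{-1}q_k(g)\big)\|\phi\|_{-1}^2
\qquad\text{for }\phi\in\M_k .
\end{equation}

The following multilevel estimates do not involve the curve. They are well
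known (see \cite{BLP,Os}), and we include the short proof.

\begin{lemma}\label{lem:split}
There is an absolute constant $C$ with these properties.
\begin{enumerate}
\item[(a)] If $v_k\in\M_k$, then
$\|\sum_kv_k\|_{-1/2}^2\le C\sum_kh_k^{-1}\|v_k\|_{-1}^2$.
\item[(b)] Every $e\in\M_J$ is a sum of functions $w_k\in\M_k$, $k\le J$, with
\[
\|w_1\|_{-1/2}^2+\sum_{k\ge2}h_k^{-1}\|w_k\|_{-1}^2\le C\|e\|_{-1/2}^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\omega_k(n)=\min\{\langle n\rangle h_k,(\langle n\rangle h_k)^{-1}\}$, so
that $\sum_k\omega_k(n)\le4$. By the Cauchy--Schwarz inequality,
\[
\Big\|\sum_kv_k\Big\|_{-1/2}^2
\le4\sum_{k,n}\frac{|\hat v_k(n)|^2}{\langle n\rangle\,\omega_k(n)}
\le4\sum_k\big(h_k^{-1}\|v_k\|_{-1}^2+h_k\|v_k\|_0^2\big),
\]
and (a) follows from \eqref{inv}. Next let $Q_k$ be the $H^{-1}$ projection onto
$\M_k$. Splitting $e$ at the frequency $\langle n\rangle=1/h_k$ and using
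\eqref{inv}, we find
\[
h_k^{-1}\|e-Q_ke\|_{-1}^2\le2\sum_n\omega_k(n)\langle n\rangle^{-1}|\hat e(n)|^2 .
\]
Summation over $k$ gives the bound for $w_k=(Q_k-Q_{k-1})e$, $k\ge2$. The bound
for $w_1=e-\sum_{k\ge2}w_k$ then follows from (a).
\end{proof}

\subsection{Smoothers}\label{ssec:smooth}

As in \cite{GGN}, we take $s_k=\tilde\lambda_k[\cdot,\cdot]_k$ for $k\ge2$. The
parameters are \emph{admissible} if $\tilde\lambda_k$ lies between the largest
eigenvalue of $\Lambda$ relative to $[\cdot,\cdot]_k$ and $C_0$ times that
eigenvalue, for a fixed $C_0\ge1$. We always assume this. For the analysis we set
\[
\lambda_k=\sup_{v\in\M_k}\frac{\|v\|_\Lambda^2}{\|v\|_{-1}^2},\qquad
m_k=h_k\lambda_k .
\]
The sequence $\lambda_k$ is nondecreasing. Writing $s_k(v)=s_k(v,v)$, we have
\begin{equation}\label{S}
\|v\|_\Lambda^2\le s_k(v)\sim\lambda_k\|v\|_{-1}^2
\qquad\text{for }v\in\M_k,\ k\ge2,
\end{equation}
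with constants depending only on $C_0$. We also put $s_1=\Lambda$. In terms of
coefficient vectors, a smoothing step adds
$(\tilde\lambda_kh_k)^{-1}\mathtt A_k$ times the residual, where $\mathtt A_k$ is
the matrix of $A_k$. The curve enters only through the stiffness matrix.

One pair of test functions will be used several times. For an element
$\tau=[t_0,t_0+2h_k)$ of level $k-1$, let $\psi_\tau\in\M_k$ equal $1/h_k$ on the
first half of $\tau$ and $-1/h_k$ on the second. Let
$\zeta_\tau=\sin(\pi(t-t_0)/h_k)$ on $\tau$. Both functions vanish elsewhere, and
\begin{equation}\label{haar}
(\psi_\tau,\zeta_\tau)=\frac4\pi,\quad\varPi_{k-1}\zeta_\tau=0,\quad
\|\zeta_\tau\|_1^2\le\frac C{h_k},\quad m_k\ge\|\psi_\tau\|_\Lambda^2 .
\end{equation}
The last inequality holds because $\|\psi_\tau\|_{-1}^2\le h_k$.

The next lemma is valid whether or not the algorithm converges. We write
$B(x,r)$ for closed discs.

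\begin{lemma}\label{lem:m}
For every compactly supported Lipschitz function $u$,
\begin{equation}\label{U}
q_k(u\circ\gamma)\le m_k\|\nabla u\|_{L^2(\R^2)}^2 .
\end{equation}
Moreover, there is an absolute constant $c>0$ such that for all $k$,
\begin{equation}\label{avg1}
\sum_{i\ge1}2^{-i}m_{k+i}\ge c .
\end{equation}
\end{lemma}

\begin{proof}
Let $g=u\circ\gamma$. Let $p$ be continuous and piecewise linear, with the value
$g_{\tau+}-g_\tau$ at the node between $\tau$ and $\tau+$. Then $p'\in\M_k$ has
mean zero, $(p',g)=-q_k(g)$, and $\|p'\|_{-1}^2\le\|p\|_0^2\le h_kq_k(g)$. By
\eqref{F2}, $q_k(g)^2\le\lambda_kh_kq_k(g)\|\nabla u\|_{L^2}^2$, which is
\eqref{U}.

Now fix an element $\tau$ of level $k$, and let $\nu$ be the image under $\gamma$
of normalized Lebesgue measure on $\tau$. Expanding $g$ on $\tau$ in Haar
functions, we bound the variance of $u$ with respect to $\nu$:
\begin{equation}\label{var}
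\mathrm{Var}_\nu(u)\le\sum_{i\ge1}2^{-i}q_{k+i}(g)
\le\|\nabla u\|_{L^2}^2\sum_{i\ge1}2^{-i}m_{k+i}.
\end{equation}
The quantity $\sup_x\nu(B(x,r))$ equals one for $r=1$ and tends to zero with $r$,
by \eqref{A2}. So there are $x$ and $r$ such that $\nu(B(x,r))>1/100$, while every
disc of radius $r/2$ has measure at most $1/100$. Since $36$ such discs cover
$B(x,2r)$, we have $\nu(B(x,2r))<1/2$. Let $u$ be one on $B(x,r)$, zero outside
$B(x,2r)$, and linear in the radius in between. Then
$\|\nabla u\|_{L^2}^2=3\pi$ and $\mathrm{Var}_\nu(u)\ge1/200$, and \eqref{var}
gives \eqref{avg1}.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

\subsection{Preliminary Steps}

Following \cite{BKP,GGN}, we treat $\DD=\VV-\Lambda$ as a perturbation. We have
$\DD(\sigma,\phi)=(w\circ\gamma,\phi)$, where $w$ is the difference of the
Helmholtz and Laplace potentials of $\gamma_*\sigma$. Both potential operators
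map $H^{s-1}_{\rm comp}(\R^2)$ continuously into $H^{s+1}_{\rm loc}(\R^2)$
\cite[Thm.~3.1.2]{SS}, and $-\Delta w=\kappa^2\,\Phi*\gamma_*\sigma$. Interior
regularity and \eqref{F1} give, on any fixed disc $B$,
\begin{equation}\label{w}
\|w\|_{C^1(B)}\le C\|w\|_{H^3(B)}\le C\|\sigma\|_\Lambda .
\end{equation}
In particular $\DD$ is a bounded and compact form in the energy norm. To prove
necessity, we must compare it with the smoothers before knowing which Sobolev
space, if any, the energy norm describes.

\begin{lemma}\label{lem:pert}
For $k\ge2$, $\sigma\in\M$ and $\phi\in\M_k$,
\[
|\DD(\sigma,\phi)|\le\varepsilon_k\|\sigma\|_\Lambda\,s_k(\phi)^{1/2},
\qquad\varepsilon_k=Ch_k^{a^2/2},
\]
where $C$ depends only on $\gamma$, $\kappa$ and $C_0$.
\end{lemma}

\begin{proof}
By \eqref{A1}, the image of any two consecutive elements has diameter at most
$r=Ch_k^a$. Let $x_1,\dots,x_n$ be a maximal $r$-separated subset of $\Gamma$. By
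\eqref{A3}, $nr^2\le Cr^a$. Let $\chi_i$ be one on $B(x_i,2r)$ and zero outside
$B(x_i,3r)$, with $|\nabla\chi_i|\le1/r$. Put $u_i=\chi_i\,(w-w(x_i))$. The image
of each pair of consecutive elements lies in some $B(x_i,2r)$. Hence, by
\eqref{U} and \eqref{w},
\[
q_k(w\circ\gamma)\le\sum_iq_k(u_i\circ\gamma)
\le Cm_k\,nr^2\|\sigma\|_\Lambda^2\le Cm_kr^a\|\sigma\|_\Lambda^2 .
\]
It follows from \eqref{dual} that
\[
|\DD(\sigma,\phi)|^2\le C(1+\lambda_kr^a)\|\sigma\|_\Lambda^2\|\phi\|_{-1}^2 .
\]
In view of \eqref{S}, it remains to show that $\lambda_kr^a\ge c$. The function
$\chi_1\circ\gamma$ has mean one on some element. By \eqref{A2}, it vanishes on
all but $Cr^a/h_k$ elements. If $Cr^a<1$, its means therefore drop from one to
zero in at most that many steps. Thus
$1\le Cr^ah_k^{-1}q_k(\chi_1\circ\gamma)\le C'r^a\lambda_k$ by \eqref{U}. If
$Cr^a\ge1$, we use $\lambda_k\ge\Lambda(1,1)>0$.
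\end{proof}

Next we follow an error $e\in\M_J$ through one cycle. Put
\begin{equation}\label{sweep}
e_J=e,\qquad v_k=\tilde T_ke_k,\qquad e_{k-1}=e_k-v_k,
\end{equation}
so that $e_0=\Et_Je$. By \eqref{S},
$\|e_k\|_\Lambda^2-\|e_{k-1}\|_\Lambda^2=2s_k(v_k)-\|v_k\|_\Lambda^2\ge s_k(v_k)$.
Therefore $\|I-\tilde T_k\|_\Lambda\le1$, and
\begin{equation}\label{energy}
\sum_{k=1}^Js_k(v_k)\le\|e\|_\Lambda^2-\|\Et_Je\|_\Lambda^2 .
\end{equation}
As a result, a convergent cycle produces its own stable splitting.

\begin{lemma}\label{lem:SD}
\begin{enumerate}
\item[(a)] If $\|\Et_J\|_\Lambda\le\delta<1$, then every $v\in\M_J$ is a sum of
functions $v_k\in\M_k$, $k\le J$, with
$\sum_ks_k(v_k)\le2(1-\delta)^{-1}\|v\|_\Lambda^2$.
\item[(b)] If $\sup_J\|\Et_J\|_\Lambda<1$ or $\sup_J\|\E_J\|_\Lambda<1$, there is
a $K$ such that, for all $J$, every $v\in\M_J$ has a splitting
\begin{equation}\label{SD}
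v=\sum_{k=1}^Jv_k,\qquad v_k\in\M_k,\qquad
\sum_{k=1}^J\lambda_k\|v_k\|_{-1}^2\le K\|v\|_\Lambda^2 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Apply \eqref{sweep} to $e=(I-\Et_J)^{-1}v$. Then $v=\sum_kv_k$ and
$\|e\|_\Lambda\le\|v\|_\Lambda/(1-\delta)$. The right side of \eqref{energy} is at
most $2\|v\|_\Lambda\|e\|_\Lambda$, which proves (a). The definite case of (b)
follows from \eqref{S} and the equivalence of norms on the fixed space $\M_1$.

In the acoustic case take $e=(I-\E_J)^{-1}v$, and use $T_k$ in \eqref{sweep}.
For $k\ge2$, Lemma~\ref{lem:pert} gives
\begin{align*}
\|e_k\|_\Lambda^2-\|e_{k-1}\|_\Lambda^2
&=2s_k(v_k)-\|v_k\|_\Lambda^2-2\,\mathrm{Re}\,\DD(e_k,v_k)\\
&\ge\tfrac12s_k(v_k)-2\varepsilon_k^2\|e_k\|_\Lambda^2 .
\end{align*}
Since $\sum\varepsilon_k^2<\infty$, we first obtain
$\|e_k\|_\Lambda\le C\|e\|_\Lambda$ for $k\ge1$. Summation then gives
$\sum_{k\ge2}s_k(v_k)\le C\|e\|_\Lambda^2\le C\|v\|_\Lambda^2$. Finally
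$v_1=T_1e_1$, and $T_1$ is a fixed bounded operator into $\M_1$.
\end{proof}

\subsection{A necessary condition}

We now extract geometric information from \eqref{SD}. In this subsection
constants may depend on $\gamma$, $N_1$ and $K$. The first lemma adapts to our
spaces the classical fact that two nearby continua form a condenser of large
capacity; compare the Loewner property in \cite{He}.

\begin{lemma}\label{lem:arcs}
Let $Y,Y'\subset\T$ be disjoint closed arcs such that
\begin{equation}\label{close}
\dist(\gamma(Y),\gamma(Y'))\le\min\{\diam\gamma(Y),\diam\gamma(Y')\}.
\end{equation}
If $g\in C(\T)$ equals one on $Y$ and zero on $Y'$, then
\[
\sup_{v\in\M}\frac{|(v,g)|^2}{\|v\|_\Lambda^2}\ge\frac12 .
\]
\end{lemma}

\begin{proof}
Let $d$ be the distance in \eqref{close}, attained at $z\in\gamma(Y)$ and
$z'\in\gamma(Y')$. Some point of $\gamma(Y)$ is at distance at least $d/2$ from
$z$. Moving from $z$ toward it along $\gamma(Y)$, let $t(\rho)$ be the first
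parameter with $|\gamma(t(\rho))-z|=\rho$, for $0\le\rho\le d/2$. Let $\mu$ be the
image of normalized Lebesgue measure under $\rho\mapsto t(\rho)$. By the triangle
inequality, $\gamma_*\mu(B(x,r))\le4r/d$ for every disc.

Let $\sigma_j\in\M_j$ have the same mass as $\mu$ on each element of level $j$.
The images of these elements have diameter at most $r_j=Ch_j^a$, and
$0\le\sigma_j\le1/h_j$. With \eqref{A2} we get
\[
\gamma_*\sigma_j(B(x,r))\le\min\{4(r+r_j)/d,\;Cr^a/h_j\}.
\]
We use the second bound for $r<h_j^{2/a}$ and the first otherwise. For large $j$
and all $x$,
\begin{align*}
\int\log^+\frac d{|x-y|}\,d\gamma_*\sigma_j(y)
&=\int_0^d\gamma_*\sigma_j(B(x,r))\,\frac{dr}r\\
&\le Ch_j+4+\frac{4r_j}d\log\frac d{h_j^{2/a}}\le5 .
\end{align*}
Construct $\sigma_j'$ from $Y'$ and $z'$ in the same way, and put
$v=\sigma_j-\sigma_j'$. For large $j$ the support of $\gamma_*v$ has diameter at
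most $3d$. Since $v$ has mean zero, we may compute $\|v\|_\Lambda^2$ with the
kernel $\frac1{2\pi}\log(3d/|x-y|)$, which is nonnegative on this support.
Dropping the cross terms gives $\|v\|_\Lambda^2\le(5+\log3)/\pi<2$. On the other
hand, $(v,g)\to1$ as $j\to\infty$.
\end{proof}

The next lemma shows that the smoothing parameters cannot compensate for the
geometry.

\begin{lemma}\label{lem:rigid}
If \eqref{SD} holds, then $\lambda_k\sim1/h_k$.
\end{lemma}

\begin{proof}
If $g\in H^1(\T)$ satisfies $\varPi_kg=0$, then $g$ is orthogonal to the first $k$
terms of the splitting \eqref{SD}. Hence
\begin{equation}\label{tail}
|(v,g)|^2\le K\|g\|_1^2\|v\|_\Lambda^2\sum_{j=k+1}^J\lambda_j^{-1}
\qquad\text{for }v\in\M_J .
\end{equation}
We draw two conclusions from this.

First take $J=k+1$, $v=\psi_\tau$ and $g=\zeta_\tau$, with $\tau$ on level $k$.
By \eqref{haar} and \eqref{A2},
\begin{equation}\label{poly}
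m_{k+1}\le C\|\psi_\tau\|_\Lambda^2
\le C\int_0^1\min\{1,r^a/h_k\}\,\frac{dr}r\le Ck .
\end{equation}

Second, choose an element of level $k+3$ whose image has the smallest diameter.
The closures $Y,Y'$ of its two neighbors satisfy \eqref{close}. Start with the
trapezoidal function that is one on $Y$ and is supported in $Y$ and the two
elements adjacent to $Y$. It is nonzero on at most two elements of level $k$.
Each of these contains eight elements of level $k+3$. Among the eight there is
one, other than $Y'$, on which the trapezoid vanishes. Subtracting a bounded
multiple of a tent function supported there makes the mean zero. The resulting
$g$ is one on $Y$ and zero on $Y'$, with $\varPi_kg=0$ and $\|g\|_1^2\le C/h_k$.
Lemma~\ref{lem:arcs} and \eqref{tail} now give, for all $k$,
\begin{equation}\label{avg2}
\sum_{n\ge1}\frac{2^{-n}}{m_{k+n}}\ge c'>0 .
\end{equation}

The rest of the proof combines \eqref{avg1}, \eqref{poly} and \eqref{avg2} with
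the monotonicity of $\lambda_k$, which reads
\begin{equation}\label{mono}
m_{k+i}\le2^{n-i}m_{k+n}\qquad\text{for }0\le i\le n .
\end{equation}
Suppose that $m_k$ is unbounded. Given $k_0$, choose $k\ge k_0$ to maximize
$2^{-k/4}m_k$, which is possible by \eqref{poly}. Then $M:=m_k\ge m_{k_0}$ can be
made arbitrarily large, and $m_{k+i}\le2^{i/4}M$ for all $i\ge0$. For $n\ge1$,
apply \eqref{avg1} on level $k+l$, where $l=\lfloor n/2\rfloor$. Using
\eqref{mono} for the terms with $i\le n$, we get
\begin{align*}
c\le\sum_{i>l}2^{l-i}m_{k+i}
&\le m_{k+n}\sum_{i>l}2^{l+n-2i}+M\sum_{i>n}2^{l-3i/4}\\
&\le2^{n/2}m_{k+n}+2^{1-n/4}M .
\end{align*}
Thus $m_{k+n}\ge\frac c2\,2^{-n/2}$ for $n>n_0:=\lceil4\log_2(4M/c)\rceil$. For
$n\le n_0$ we use $m_{k+n}\ge2^{-n}M$. Together these give
\[
\sum_{n\ge1}\frac{2^{-n}}{m_{k+n}}\le\frac{n_0}M+\frac2c\sum_{n>n_0}2^{-n/2}.
\]
The right side tends to zero as $M\to\infty$, contrary to \eqref{avg2}.

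So $M_*=\sup_km_k$ is finite. By \eqref{avg1} and \eqref{mono},
$c\le2^nm_{k+n}+2^{-n}M_*$ for all $k$ and $n$. Fixing $n$ with
$2^{-n}M_*\le c/2$ shows that $\inf_km_k>0$.
\end{proof}

\begin{lemma}\label{lem:nec}
If \eqref{SD} holds, then $\gamma$ is quasisymmetric.
\end{lemma}

\begin{proof}
By \eqref{SD} and Lemmas~\ref{lem:rigid} and~\ref{lem:split}(a), there is a $K'$
with $\|v\|_{-1/2}^2\le K'\|v\|_\Lambda^2$ on $\M$. Let $s\in\T$, $0<\ell\le1/2$
and $0<\epsilon<1/4$, and consider the arcs
\[
Y=\{t:|t-s|\le\epsilon\ell\},\qquad Y'=\{t:|t-s|\ge\ell/2\}.
\]
Let $g$ be one on $Y$, zero on $Y'$, and linear in $\log|t-s|$ in between. It is
the trace of a radial function on $\T\times\R$ with Dirichlet integral
$2\pi/\log(1/(2\epsilon))$ and support in a disc of radius $1/4$. So
$\|g\|_{1/2}^2\le C/\log(1/\epsilon)$.

Fix $\epsilon$, independently of $s$ and $\ell$, so small that
$K'\|g\|_{1/2}^2<1/2$ and $\diam\gamma(Y)\le\diam\gamma(Y')$. The second
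requirement can be met because $Y'$ has length at least $1/2$ and $\gamma$ is a
homeomorphism. By Lemma~\ref{lem:arcs}, condition \eqref{close} must fail, that
is, $\diam\gamma(Y)<\dist(\gamma(Y),\gamma(Y'))$. Taking $\ell=|t'-s|$, we have
shown that
\begin{equation}\label{small}
|t-s|\le\epsilon|t'-s|\quad\Longrightarrow\quad
|\gamma(t)-\gamma(s)|\le|\gamma(t')-\gamma(s)| .
\end{equation}

Now suppose only that $|t-s|\le|t'-s|=\ell$. Let $p$ be whichever of $s,t'$ is
nearer to $t$, and let $p'$ be the other. The shortest arc from $p$ to $t$ has
length at most $\ell$. Its points are no nearer to $p'$ than to $p$, so they are
at distance at least $\ell/2$ from $p'$. Traverse this arc in
$n=\lceil2/\epsilon\rceil$ equal steps. By \eqref{small}, each step at most
doubles the distance of the image point from $\gamma(p')$. Hence
$|\gamma(t)-\gamma(p')|\le2^n|\gamma(t')-\gamma(s)|$, and \eqref{QS} holds with
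$L=2^n+1$.
\end{proof}

\subsection{Convergence}

For the converse we use the subspace correction argument of \cite{Xu}. We keep
track of one constant, which is needed in Section~\ref{sec:ex}.

\begin{lemma}\label{lem:abs}
Suppose that there are $\eta,b,\alpha>0$ such that
\begin{gather}
\eta\|v\|_{-1/2}^2\le\|v\|_\Lambda^2\le b\|v\|_{-1/2}^2\quad(v\in\M),
\qquad m_k\ge1/b\quad(k\ge2),\label{H1}\\
|\Lambda(v,\phi)|\le b\,2^{-\alpha(k-j)}\|v\|_{-1/2}\,h_k^{-1/2}\|\phi\|_{-1}
\label{H2}
\end{gather}
for $v\in\M_j$, $\phi\in\M_k$ and $j<k$. Then $\|\Et_J\|_\Lambda\le1-c\eta$, where
$c>0$ depends only on $b$, $\alpha$ and $C_0$.
\end{lemma}

\begin{proof}
By \eqref{H1}, \eqref{inv} and \eqref{S}, we have
$s_k(v)\sim h_k^{-1}\|v\|_{-1}^2$ for $k\ge2$. Let $e\in\M_J$, let $v_k$ be as in
\eqref{sweep}, and split $e=\sum_jw_j$ by Lemma~\ref{lem:split}(b). Both
$\sum_js_j(w_j)$ and $\sum_j\|w_j\|_{-1/2}^2$ are at most $C\|e\|_{-1/2}^2$. Since
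$e=e_j+\sum_{k>j}v_k$, it follows from \eqref{H2} that
\[
\|e\|_\Lambda^2=\sum_js_j(v_j,w_j)+\sum_{j<k}\Lambda(v_k,w_j)
\le C\Big(\sum_ks_k(v_k)\Big)^{1/2}\|e\|_{-1/2}.
\]
So $\sum_ks_k(v_k)\ge c\eta\|e\|_\Lambda^2$, and \eqref{energy} finishes the proof.
\end{proof}

On a polygon, \eqref{H2} follows from mapping properties in shifted Sobolev
spaces. On a quasicircle we use instead the estimate of Meyers \cite{Me} (see
also \cite[Ch.~V]{Gi}). It states that if $\mathsf a$ is bounded, measurable and
uniformly elliptic, then there are $p>2$ and $C$, depending only on the
ellipticity bounds, with the following property. Every $H^1$ solution of
$\dv(\mathsf a\nabla w)=\dv\mathbf g$ on the concentric double $2Q$ of a square $Q$
satisfies
\begin{equation}\label{meyers}
\Big(\frac1{|Q|}\int_Q|\nabla w|^p\Big)^{2/p}
\le\frac C{|Q|}\int_{2Q}|\nabla w|^2+C\|\mathbf g\|_{L^\infty(2Q)}^2 .
\end{equation}

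\begin{lemma}\label{lem:qs}
If $\gamma$ is quasisymmetric, then \eqref{H1} and \eqref{H2} hold with constants
depending only on $\gamma$.
\end{lemma}

\begin{proof}
Write $\gamma(t)=F(e^{2\pi it})$, and let $B$ be the open disc of radius two about
the origin. By \eqref{F1}, $\|v\|_\Lambda$ is equivalent to the supremum of
$|(v,u\circ\gamma)|/\|\nabla u\|_{L^2}$ over continuous $H^1$ functions with
compact support in $F(B)$. By \eqref{qc}, this is equivalent to the same
supremum for the unit circle in $B$, and hence to $\|v\|_{-1/2}$. Further,
$m_k\ge c\|\psi_\tau\|_{-1/2}^2\ge c$ by \eqref{haar} and \eqref{inv}. This proves
\eqref{H1}.

Let $v\in\M_j$, and let $u$ be the Laplace potential of $\gamma_*v$. It is
continuous by \eqref{A2}. On the cylinder $Z=\T\times(-1,1)$ put
$w(t,y)=u(F(e^{2\pi(y+it)}))$, so that $\Lambda(v,\phi)=(w(\cdot,0),\phi)$.
Applying \eqref{qc} and the Poincar\'e inequality to a cutoff of $u$ gives
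$\|w\|_{H^1(Z)}\le C\|v\|_{-1/2}$. The equation $-\Delta u=\gamma_*v$ becomes
\[
\int_Z\mathsf a\nabla w\cdot\nabla\psi=\int_\T v(t)\psi(t,0)\,dt
=-\int_{Z\cap\{y>0\}}v(t)\,\partial_y\psi
\]
for $\psi\in C_c^\infty(Z)$, again with a bounded and uniformly elliptic
$\mathsf a$. Thus \eqref{meyers} applies with $|\mathbf g(t,y)|\le|v(t)|$.

We use it on the squares $Q=\tau\times(-h_j/2,h_j/2)$, where $\tau$ runs over
level $j$. The strip $S=\T\times(0,h_k/2)$ fills a fraction $2^{j-k-1}$ of each
square. With $2\alpha=1-2/p$, H\"older's inequality and summation over the
squares yield
\[
\int_S|\nabla w|^2
\le C2^{-2\alpha(k-j)}\Big(\int_Z|\nabla w|^2+h_j\|v\|_0^2\Big)
\le C2^{-2\alpha(k-j)}\|v\|_{-1/2}^2 ,
\]
where we used \eqref{inv}. Let $W(t)$ be the average of $w(t,y)$ over
$0<y<h_k/2$. Then
\[
\|w(\cdot,0)-W\|_0^2\le h_k\int_S|\nabla w|^2,\qquad
\|W\|_1^2\le\frac2{h_k}\int_S|\nabla w|^2+C\|w\|_{H^1(Z)}^2 .
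\]
For $\phi\in\M_k$ we conclude, again by \eqref{inv}, that
\begin{align*}
|\Lambda(v,\phi)|&\le\|w(\cdot,0)-W\|_0\|\phi\|_0+\|W\|_1\|\phi\|_{-1}\\
&\le C\big(2^{-\alpha(k-j)}+h_k^{1/2}\big)\|v\|_{-1/2}\,h_k^{-1/2}\|\phi\|_{-1}.
\end{align*}
Since $h_k\le2^{j-k}$ and $\alpha<1/2$, this is \eqref{H2}.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\gamma$ be tame, with $\diam\Gamma<1$. Let $\kappa>0$, and assume that
$\kappa^2$ is not an interior Dirichlet eigenvalue. The following are equivalent.
\begin{enumerate}
\item[(i)] $\gamma$ is quasisymmetric.
\item[(ii)] $\sup_J\|\Et_J\|_\Lambda<1$ for some $N_1$ and some admissible
parameters.
\item[(iii)] $\sup_J\|\E_J\|_\Lambda<1$ for some $N_1$ and some admissible
parameters.
\end{enumerate}
In that case there is a $\delta<1$, depending only on $\gamma$ and $C_0$, such that
$\|\Et_J\|_\Lambda\le\delta$ for all $N_1$, all $J$ and all admissible parameters.
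Moreover, uniformly in the admissible parameters,
\begin{equation}\label{diff}
\sup_J\|\E_J-\Et_J\|_\Lambda\to0\qquad\text{as }N_1\to\infty .
\end{equation}
\end{theorem}

\begin{proof}
Each of (ii) and (iii) implies (i), by Lemmas~\ref{lem:SD} and~\ref{lem:nec}.
Assume (i). Lemmas~\ref{lem:abs} and~\ref{lem:qs} give the bound on $\Et_J$. It
remains to prove \eqref{diff}, which then implies (iii).

The energy space is now $H^{-1/2}(\T)$, which we equip with the inner product
$\Lambda$. By \eqref{w}, $\VV(\sigma,\phi)=\Lambda((I+\KK)\sigma,\phi)$ with $\KK$
compact. We check that $I+\KK$ is injective, as in \cite[Thm.~3.4]{CCCGHM}. If
$(I+\KK)\sigma=0$, let $u=\Phi*\gamma_*\sigma\in H^1_{\rm loc}(\R^2)$. Then
$u\circ F$ has zero trace on the unit circle. By \eqref{qc}, $u$ belongs to
$H_0^1$ of the interior of $\Gamma$, and locally to $H_0^1$ of the exterior. It
vanishes inside by the assumption on $\kappa$, and outside by Rellich's
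uniqueness theorem. Since $\Gamma$ has zero area, $u=0$ and so $\sigma=0$. Thus
$I+\KK$ is invertible.

As $N_1\to\infty$, the orthogonal projections $\tilde T_1$ tend strongly to $I$.
Hence the Galerkin projections $T_1$ exist and are uniformly bounded for large
$N_1$ \cite[Thm.~4.2.9]{SS}. Galerkin orthogonality reads
$\tilde T_1(I+\KK)(I-T_1)=0$, and it implies
\[
T_1-\tilde T_1=\tilde T_1\KK(I-T_1)
=\tilde T_1\big[\KK(I+\KK)^{-1}(I-\tilde T_1)\big](I+\KK)(I-T_1).
\]
The bracket tends to zero in norm, by compactness.

For $k\ge2$ and $z=(T_k-\tilde T_k)\sigma$ we have $s_k(z)=\DD(\sigma,z)$. So
Lemma~\ref{lem:pert} and \eqref{S} give
$\|T_k-\tilde T_k\|_\Lambda\le\varepsilon_k$. Since $\|I-\tilde T_k\|_\Lambda\le1$,
expanding the product for $\E_J$ gives
\[
\|\E_J-\Et_J\|_\Lambda
\le\exp\Big(\|T_1-\tilde T_1\|_\Lambda+\sum_{k\ge2}\varepsilon_k\Big)-1 .
\]
The right side is independent of $J$ and tends to zero.
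\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Effect of roughness and of the parametrization}

By Theorem~\ref{thm:main}, a Jordan curve has a tame parametrization for which
Algorithm~\ref{alg} contracts uniformly if and only if it is a quasicircle.

Rectifiability plays no role. The natural parametrization of the Koch snowflake
satisfies $|\gamma(s)-\gamma(t)|\sim|s-t|^{1/d}$ with $d=\log4/\log3$, and so
\eqref{QS} holds. Here $dt$ corresponds to normalized Hausdorff measure, and the
discretization is a piecewise constant Galerkin method of the kind studied in
\cite{CCCGHM}. The three-point smoother works without change.

On the other hand, \eqref{QS} implies that any two points $x,x'\in\Gamma$ bound a
subarc of diameter at most $2L|x-x'|$. This fails at an inward or outward cusp.
On such a curve $\sup_J\|\E_J\|_\Lambda\ge1$ for every tame parametrization, every
coarse mesh on which the cycle is defined, and all admissible parameters.

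The parametrization matters even on a circle. For $p,q\ge1$ let
$\gamma(t)=\frac14e^{i\pi g(t)}$, where $g(t)=(2t)^p$ on $[0,\frac12]$ and
$g(t)=-|2t|^q$ on $[-\frac12,0]$. This map is tame and produces meshes graded
toward $\gamma(0)$, with densities that are piecewise constant with respect to
$dt$. It is quasisymmetric exactly when $p=q$. Symmetric grading of any fixed
strength thus preserves uniform contraction, while unequal exponents destroy it.

\subsection{Effect of corners and cusps}

We finally return to piecewise smooth curves. Part (a) below shows that the
contraction number in \cite{GGN} cannot be chosen independently of the polygon,
however fine the coarse mesh.

\begin{theorem}\label{thm:corner}
Let $\gamma$ be piecewise smooth with constant speed, and let $J\ge2$.
\begin{enumerate}
\item[(a)] Suppose that $\Gamma$ is a polygon, and that the two elements of level
$J-1$ adjacent to $\gamma(0)$ are segments enclosing an interior or exterior angle
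$\theta\le\pi$. Then $\|\Et_J\|_\Lambda\ge1-C\theta$.
\item[(b)] Suppose that $\Gamma$ is a rhombus of perimeter one with angle
$\theta\le\pi/2$ at $\gamma(0)$, and that $4$ divides $N_1$. Then
\[
1-C\theta\le\|\Et_J\|_\Lambda\le1-c\theta .
\]
\item[(c)] Suppose that near $\gamma(0)=0$ the curve is the cusp $|y|=x^p$,
$x\ge0$, with $p>1$. Then $\|\Et_J\|_\Lambda\ge1-C_\gamma h_J^{p-1}$.
\end{enumerate}
The constants $c,C>0$ depend only on $C_0$, while $C_\gamma$ also depends on
$\gamma$. Parts (a) and (b) hold for $\E_J$ as well, once $N_1$ exceeds a
threshold depending on $\gamma$, $C_0$ and the non-resonant wave number $\kappa$.
\end{theorem}

\begin{proof}
Let $h=h_{J-1}$ and $\tau=[0,h)$. In (a), and in (c) for small $h$, we can choose
coordinates with $\gamma(\pm t)=(x(t),\pm y(t))$ and $y(t)\ge0$ for $t\in\tau$.
Moreover
\[
\frac{4y(s)y(t)}{|\gamma(s)-\gamma(t)|^2}\le\frac{\vartheta^2h^2}{|s-t|^2}
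\qquad\text{for }s,t\in\tau,
\]
with $\vartheta=\theta$ in (a) and $\vartheta=C_\gamma h^{p-1}$ in (c). For the odd
density $v(t)=\psi_\tau(t)-\psi_\tau(-t)$ we compute
\begin{align*}
\|v\|_\Lambda^2&=\frac1{2\pi}\int_\tau\!\int_\tau\psi_\tau(s)\psi_\tau(t)
\log\Big(1+\frac{4y(s)y(t)}{|\gamma(s)-\gamma(t)|^2}\Big)\,ds\,dt\\
&\le\frac2{\pi h}\int_\R\log\Big(1+\frac{\vartheta^2h^2}{z^2}\Big)dz=4\vartheta .
\end{align*}
We may assume that $\delta=\|\Et_J\|_\Lambda<1$. Split $v$ by
Lemma~\ref{lem:SD}(a). By \eqref{haar},
$(v_J,\zeta_\tau)=(v,\zeta_\tau)=4/\pi$, so $\|v_J\|_{-1}^2\ge ch_J$. With
\eqref{S} and \eqref{haar} this gives
\[
c\|\psi_\tau\|_\Lambda^2\le cm_J\le s_J(v_J)\le\frac{8\vartheta}{1-\delta}.
\]
Since $\psi_\tau$ has mean zero, its energy is invariant under scaling. It is an
absolute positive constant in (a). In (c) it tends to the same constant as
$h\to0$, because the rescaled arcs converge to a segment in $C^1$. This proves
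(a), and (c) for small $h$. For the remaining $h$ we enlarge $C_\gamma$.

For the upper bound in (b) we verify the hypotheses of Lemma~\ref{lem:abs}, with
$\eta=c\theta$ and absolute $b$ and $\alpha$. The parametrized rhombus is the
image of the parametrized square under
$G=\sqrt2\,\mathrm{diag}(\cos\frac\theta2,\sin\frac\theta2)$. A change of
variables in the Fourier transform shows that
\[
\|G_*\nu\|_{H^{-1}(\R^2)}^2\ge\tan(\theta/2)\,\|\nu\|_{H^{-1}(\R^2)}^2 .
\]
By \eqref{F1} and the norm equivalence on the square,
$\|v\|_\Lambda^2\ge c\theta\|v\|_{-1/2}^2$. The elements are straight, so
$m_k\ge c$ by \eqref{haar}.

Next, the trace map $u\mapsto u\circ\gamma$ is bounded from $H^{s+1/2}(\R^2)$ to
$H^s(\T)$ for $s=1/4$ and $s=3/4$, uniformly in $\theta$. This is true on each
side, and the four pieces fit together, by continuity when $s=3/4$.
Interpolation gives the case $s=1/2$, and hence
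$\|v\|_\Lambda\le C\|v\|_{-1/2}$. The Laplace potential maps
$H^{-3/4}_{\rm comp}(\R^2)$ into $H^{5/4}_{\rm loc}(\R^2)$. Therefore, by duality
and \eqref{inv},
\[
|\Lambda(v,\phi)|\le C\|v\|_{-1/4}\|\phi\|_{-3/4}
\le C(h_k/h_j)^{1/4}\|v\|_{-1/2}\,h_k^{-1/2}\|\phi\|_{-1}
\]
for $v\in\M_j$ and $\phi\in\M_k$. This is \eqref{H2} with $\alpha=1/4$, and (b)
follows.

A polygon traversed at constant speed is quasisymmetric, so the last assertion
is a consequence of \eqref{diff}.
\end{proof}

These bounds concern the worst initial error, and particular data may be
resolved faster. For the definite problem they also describe asymptotic rates,
since the cycle with one pre-smoothing and one post-smoothing step has the error
operator $\Et_J^*\Et_J$, whose spectral radius is $\|\Et_J\|_\Lambda^2$.

\end{document}
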